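\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lm}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ve}{\varepsilon}
\newcommand{\deb}{\rightharpoonup}
\newcommand{\DD}{\mathcal D}
\newcommand{\KK}{\mathcal K}
\newcommand{\CC}{\mathcal C}
\newcommand{\LL}{\mathcal L}
\newcommand{\MM}{\mathcal M}
\newcommand{\VV}{\mathcal V}
\newcommand{\dist}{\mathsf d}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Flow decomposition without memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Smirnov, an acyclic vector measure whose divergence is a measure is induced by a measure on curves. We prove that this measure can be chosen to be a time-homogeneous Markov process: the way a particle continues from a point depends on the point only, and not on its origin, its route or the time it has travelled. No regularity or uniqueness is assumed. As a consequence, the solutions of minimal flow problems are generated by local routing rules, and every steady divergence-free field without small cycles generates a measure-preserving Markov semigroup. For an arbitrary divergence-free field, the same holds after discarding an arbitrarily small part of the mass.
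\end{abstract}

\maketitle

\section*{Introduction}

In a minimal flow problem one is given two measures $\mu,\nu$ of equal mass on a compact set $\Omega\subset\R^d$, and one solves
$$\min\{F(|v|)\;:\;\nabla\cdot v=\mu-\nu\}$$
among vector measures, for some increasing functional $F$. Beckmann's problem \cite{Be}, congested traffic \cite{CJS,BCS} and branched transport \cite{BCM} have this form. The unknown $v$ records how much traffic passes at each point, and in which direction. It contains neither particles nor time.

Particles are recovered by Smirnov's theorem \cite{Sm}, extended to metric spaces in \cite{PS}: once its cycles are removed, $v$ is the flow $v_Q$ of a traffic plan $Q$, that is, of a measure on curves. Santambrogio \cite{Sa} gave a short proof by regularizing $v$, applying the construction of Dacorogna and Moser \cite{DM} and passing to the limit. He deduced that optimal flows are induced by traffic plans.

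A traffic plan hands a complete itinerary to each particle. In the two classical situations much less is needed. If the data are smooth, particles can follow $v$ and stop at rate $\nu/|v|$ per unit length. If $v$ lives on a finite network, they can choose among the roads leaving a junction in proportion to the flows. In both cases $v$ is produced by a \emph{routing rule}: a fixed system of signposts, obeyed by particles which remember nothing and carry no watch. This is the Lagrangian object that is static in the same sense as $v$. Does every flow have one?

The rule has to be random, since roads may split. Even a bounded divergence-free field in $\R^3$ may have no deterministic measure-preserving flow (see \cite{KN}, which builds on \cite{Ai}). Nor can one simply pass to the limit in an approximation. If two roads with different origins and destinations run side by side at distance $\ve$, the position of a particle tells where it is going. For $\ve=0$ the roads share a stretch, and the particle must remember where it came from. A general flow may hide information in this way at every place and every scale.

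The closest earlier work concerns problems with a time variable. Kellerer \cite{Ke} constructed real Markov martingales with given marginals. Boubel and Juillet \cite{BJ} proved that a curve of finite energy in the Wasserstein space over $\R$ has an optimal Markov representation, and asked about higher dimensions. Pitcho \cite{Pi1,Pi2} studies Markovian measures on paths, in particular for vector fields that are singular at countably many times. For Markov properties under uniqueness assumptions see \cite{BCR}. Krylov's selection theorem \cite{Kr} needs no uniqueness, but it does not preserve a prescribed flow. The static question is of a different nature from the time-dependent one. If $v$ is viewed as a solution of a continuity equation, a Markov representation may still consult the clock, and the clock is a form of memory. Moreover, time slices are crossed exactly once and in a known order, whereas the curves of a static flow cross hypersurfaces back and forth.

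In this paper we answer the question positively, in every dimension and with no assumption on $v$. Theorem \ref{main} states that the traffic plan in Smirnov's decomposition can always be chosen so that the past and the future of a particle are independent given its position. Section 2 draws two consequences. Optimal flows are generated by routing rules (Theorem \ref{opt}). A steady divergence-free field without small cycles generates a measure-preserving Markov semigroup, and an arbitrary one does so up to an arbitrarily small loss of mass (Theorem \ref{semi}).

The proof reglues different decompositions of $v$ along hypersurfaces, as is done along time slices in \cite{BJ}. Regluing along many random hyperplanes destroys almost all the memory. Acyclicity provides hypersurfaces that are almost never crossed backwards, and these make regluing separately continuous up to a small error. We then show that, in a minimal compact set stable under suitable regluings, plans with little memory are dense, and Baire's theorem gives a plan with none. Several tools are borrowed. Minimal sets are used as in the Ellis--Numakura lemma \cite{El}, and separate continuity is combined with category as in \cite{Na}. The duality between cycles and Lyapunov functions is Sullivan's \cite{Su}, and our test functions are Chen's iterated integrals \cite{Ch}.

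\section{Memory for measures on curves}

\subsection{Definitions and first properties}

All measures are finite, and we speak of laws and independence without normalizing them. The symbol $\deb$ denotes convergence against bounded continuous functions. We write $\nabla\cdot v=f$ if $\int\nabla\psi\cdot dv=-\int\psi\,df$ for all $\psi\in C^1(\R^d)$.

Let $\Gamma$ be the set of $1$-Lipschitz curves $\omega:[0,L]\to\Omega$, where $L=L(\omega)\in[0,\infty)$, with the distance $|L_1-L_2|+\sup_t|\omega_1(t\wedge L_1)-\omega_2(t\wedge L_2)|$. The sets $\{L\le c\}$ are compact. We denote by $e_-\omega$ and $e_+\omega$ the endpoints of $\omega$, by $*$ the concatenation, and by $\omega^{\le t},\omega^{\ge t}\in\Gamma$ the parts of $\omega$ before and after time $t$.

A \emph{traffic plan} is a positive measure $Q$ on $\Gamma$, concentrated on curves of unit speed, with $\int L\,dQ<\infty$. It \emph{connects} $(e_-)_\#Q$ to $(e_+)_\#Q$. Its intensity and its flow are defined by
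$$\int\varphi\,di_Q=\int\!\!\int_0^L\varphi(\omega)\,dt\,dQ,\qquad \int X\cdot dv_Q=\int\!\!\int_0^LX(\omega)\cdot\omega'\,dt\,dQ.$$
A \emph{cycle} of a vector measure $v$ is a divergence-free measure $av$ with $0\le a\le1$, and $v$ is \emph{acyclic} if its only cycle is $0$. We use Smirnov's theorem in the form of \cite[Proposition 1.3]{Sa}: if $\nabla\cdot v=\mu-\nu$, some traffic plan connecting $\mu$ to $\nu$ satisfies $\|v-v_Q\|+i_Q(\Omega)=\|v\|$. Equivalently,
\begin{equation}\label{smirnov}
v_Q=av,\qquad i_Q=a|v|\qquad\text{for some }0\le a\le1.
\end{equation}

To define memory, we observe the traffic at a point chosen according to length. This gives a measure $\wh Q$ on pairs $(\omega^-,\omega^+)$, the \emph{past} and the \emph{future}:
\begin{equation}\label{hat}
\int f\,d\wh Q=\int\!\!\int_0^Lf(\omega^{\le t},\omega^{\ge t})\,dt\,dQ(\omega).
\end{equation}
The \emph{position} $x=e_+\omega^-=e_-\omega^+$ has law $i_Q$. Let $Q_x^-$ and $Q_x^+$ be the conditional laws of the past and of the future given $x$, and set
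$$\wt Q=\int Q_x^-\otimes Q_x^+\,di_Q(x).$$
We say that $Q$ is \emph{memoryless} if $\wh Q=\wt Q$. The kernel $x\mapsto Q_x^+$ is then its \emph{routing rule}. Note that $\wh Q_n\deb\wh Q$ whenever $Q_n\deb Q$ and $\int L\,dQ_n\to\int L\,dQ$.

A \emph{visit} of $\omega$ to a Borel set $G$ is a time $t\in(0,L)$ with $\omega(t)\in G$, and $N_G(\omega)$ is the number of visits. If $\int N_G\,dQ<\infty$, we may replace the time integral in \eqref{hat} by a sum over the visits. The law of the position is then called the \emph{visiting measure} of $G$. We say that $Q$ is \emph{memoryless at $G$} if, for this way of observing, past and future are independent given the position. This property passes to subsets and finite unions.

We shall often use the area formula $\int f|u'|\,dt=\int_\R\sum_{u(t)=c}f(t)\,dc$ for Lipschitz functions $u$ of one variable.

\begin{prop}\label{meaning}
Let $Q$ be memoryless, with $i_Q=|v_Q|$. On the event $\{\tau<L\}$, the conditional law of $\omega^{\ge\tau}$ given $\omega^{\le\tau}$ is $Q^+_{\omega(\tau)}$ in each of the following cases:
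\begin{itemize}
\item[(a)] under $Q$, for almost every constant $\tau>0$;
\item[(b)] under $\int Q_x^+\,di_Q(x)$, for every constant $\tau\ge0$;
\item[(c)] under $Q$, when $\tau$ is the $k$-th visit to $\{\theta=c\}$, for every $\theta\in C^1(\R^d)$, almost every $c$ and every $k$.
\end{itemize}
\end{prop}

\begin{proof}
For all bounded Borel $f,g$ we have
$$\int f(\omega^-)\Big(g(\omega^+)-\int g\,dQ_x^+\Big)d\wh Q=0.$$
For (a), multiply $f$ by an arbitrary function of $L(\omega^-)$. For (b), let $f$ depend on the last $\tau$ units of $\omega^-$ and vanish if $L(\omega^-)\le\tau$. For (c), write $v_Q=\xi i_Q$, so that $\omega'=\xi(\omega)$ a.e.; multiply $f$ by $\psi(\theta(x))|\xi\cdot\nabla\theta|(x)$ with $\psi$ arbitrary, and use the area formula. Countably many $f$ and $g$ suffice, so the exceptional sets do not depend on them.
\end{proof}

\subsection{Cutting and gluing}

Until Theorem \ref{main} we fix an acyclic $v\ne0$ with $\nabla\cdot v=\mu-\nu$ and $\mu\perp\nu$. We write $m=|v|$ and $v=\xi m$, with $\xi$ Borel and $|\xi|=1$. An \emph{integral curve} satisfies $\omega'=\xi(\omega)$ a.e. Let $\DD$ be the set of traffic plans concentrated on integral curves, connecting $\mu$ to $\nu$, with $i_Q=m$. They give no mass to constant curves.

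In this definition it is enough to require $i_Q\le m$. Indeed, if $i_Q=am$, then $(1-a)v$ is a cycle, so $a=1$.

\begin{lm}\label{compact}
The set $\DD$ is nonempty and compact.
\end{lm}

\begin{proof}
It is nonempty by \eqref{smirnov}, and tight because $\int L\,dQ=m(\Omega)$. Let $Q_n\in\DD$ and $Q_n\deb Q$. By lower semicontinuity, for continuous $\varphi\ge0$ and $X$,
$$\int\!\!\int_0^L\varphi(\omega)\,dt\,dQ\le\int\varphi\,dm,\qquad\int\!\!\int_0^L|\omega'-X(\omega)|\,dt\,dQ\le\int|\xi-X|\,dm.$$
Hence $\iint|\omega'-\xi(\omega)|\,dt\,dQ\le2\int|\xi-X|\,dm$, which is arbitrarily small. So $Q$ is concentrated on integral curves and $i_Q\le m$.
\end{proof}

A \emph{gate} is a Borel set $G$ with $(m+\mu+\nu)(G)=0$ whose visiting measure $\lambda_G$ is finite and is the same for all $Q\in\DD$. Borel subsets of gates are gates, and so is a countable union of gates $G_j$ with $\sum\lambda_{G_j}(\Omega)<\infty$.

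A \emph{wall} is a gate $W=\Omega\cap\{\theta=c\}$, given together with $\theta\in C^1(\R^d)$ and $c$, with the following property. For every $Q\in\DD$ and $Q$-a.e.\ $\omega$, at each visit to $W$ we have $\xi\cdot\nabla\theta\neq0$, and $\theta\circ\omega$ crosses the level $c$ upwards or downwards according to the sign of $\xi\cdot\nabla\theta$. The \emph{backward part} of $W$ is $W^-=W\cap\{\xi\cdot\nabla\theta<0\}$.

The point of the next lemma is that the exceptional levels do not depend on $Q$.

\begin{lm}\label{walls}
If $\theta\in C^1(\R^d)$, then $W_c=\Omega\cap\{\theta=c\}$ is a wall for almost every $c$, and $\int\lambda_{W_c}\,dc=|\xi\cdot\nabla\theta|\,m$.
\end{lm}

\begin{proof}
Fix $Q_0\in\DD$. Let $\lambda_c$ be its visiting measure of $W_c$, and $s(c)=\lambda_c(\Omega)$. The area formula gives $\int\lambda_c\,dc=|\xi\cdot\nabla\theta|m$. It also shows that, on an integral curve, the times at which $(\theta\circ\omega)'=\xi\cdot\nabla\theta\ne0$ fails are sent by $\theta\circ\omega$ to a null set. Thus almost every $c$ is a Lebesgue point of $s$ such that $(m+\mu+\nu)(W_c)=0$ and $Q_0$-a.e.\ curve crosses $W_c$ as required.

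Fix such a $c$ and any $Q\in\DD$. For $Q$-a.e.\ curve, $u=\theta\circ\omega-c$ vanishes on no interval. Each visit therefore contributes at least $2r$ to $\int_{\{|u|<r\}}|u'|\,dt$ for small $r$. By Fatou's lemma,
$$\int N_{W_c}\,dQ\le\liminf_{r\to0}\frac1{2r}\int_{\{|\theta-c|<r\}}|\xi\cdot\nabla\theta|\,dm=s(c).$$
Let $\epsilon(t)\in\{-1,0,1\}$ be the jump of $1_{\{u>0\}}$ across a visit $t$. Integrating $(\psi\circ\omega)'$ over $\{u>0\}$ gives, for $\psi\in C^1$,
$$\int\sum_t\epsilon(t)\psi(\omega(t))\,dQ=\int_{\{\theta>c\}}\psi\,d(\nu-\mu)-\int_{\{\theta>c\}}\nabla\psi\cdot dv.$$
So $\int\sum_t\epsilon(t)\delta_{\omega(t)}\,dQ$ does not depend on $Q$, and equals $\sigma\lambda_c$ with $\sigma=\operatorname{sgn}(\xi\cdot\nabla\theta)$. Testing it with $\sigma$, we find
$$\int\sum_t\epsilon(t)\sigma(\omega(t))\,dQ=s(c)\ge\int N_{W_c}\,dQ.$$
Hence $\epsilon(t)\sigma(\omega(t))=1$ at every visit, and the visiting measure of $Q$ is $\lambda_c$.
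\end{proof}

The visits to a gate $G$ cut a curve into finitely many \emph{pieces}. We set $Q^G=\int\sum_p\delta_p\,dQ$, the sum being over the pieces. For $Q\in\DD$ this is a \emph{$G$-system}, by which we mean a traffic plan with intensity $m$, connecting $\mu+\lambda_G$ to $\nu+\lambda_G$, and concentrated on nonconstant integral curves with no visit to $G$.

\begin{lm}\label{cut}
Let $G$ be a gate which is a countable union of walls and backward parts of walls. Then $Q\mapsto Q^G$ is continuous on $\DD$. Moreover, for every wall $W$,
$$u_r(W):=\sup_{Q\in\DD}\int(N_W-r)_+\,dQ\longrightarrow0\qquad\text{as }r\to\infty.$$
\end{lm}

\begin{proof}
Realize $Q_n\deb Q$ by random curves $\omega_n\to\omega$ a.s. Each crossing of $W$ by $\omega$ is a limit of crossings by $\omega_n$ in the same direction, so $\liminf N_W(\omega_n)\ge N_W(\omega)$. The expectations are equal, hence $N_W(\omega_n)\to N_W(\omega)$ in $L^1$. Dini's theorem gives the second claim.

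Suppose first that $G$ is a finite union. Along a subsequence, almost surely, the numbers of crossings of the walls involved are eventually equal, so the crossing times converge together with their directions. Each piece of $\omega$ is then a limit of pieces of $\omega_n$. Fatou's lemma gives $\liminf\int f\,dQ_n^G\ge\int f\,dQ^G$ for continuous $f\ge0$. Since the masses are equal, $Q_n^G\deb Q^G$. The general case follows from the uniform bound $\|Q^G-Q^{G'}\|\le3\lambda_G(G\setminus G')$ for $G'\subset G$.
\end{proof}

\noindent{\bf Construction (gluing).} Let $R$ be a $G$-system, and let $R_x$ be its conditional law given $e_-=x$. Start from $x$ with law $\mu$ and draw a piece according to $R_x$. If it ends at a point $y\in G$, draw the next piece according to $R_y$, and so on. Stop when a piece ends outside $G$.

Let $R_j$ be the law of the $j$-th piece, on the event that it exists. If $R_1+\dots+R_j\le R$, then the starting points of $R_1+\dots+R_{j+1}$ have law at most $\mu+\lambda_G$, and hence $R_1+\dots+R_{j+1}\le R$. So $\sum R_j\le R$, and the chain stops almost surely. Let $[R]$ be the law of the concatenated curve. Its intensity is at most $m$. Its final marginal is at most $\nu$, hence equal to $\nu$. Therefore $[R]\in\DD$, and comparing masses gives $[R]^G=\sum R_j=R$.

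Select a piece $p$ of the curve, using the counting measure, and write the curve as $\alpha*p*\beta$. By the Markov property of the chain, the law of $(\alpha,p,\beta)$ has the form
\begin{equation}\label{palm}
B^-_{e_-p}(d\alpha)\,R(dp)\,B^+_{e_+p}(d\beta)
\end{equation}
for two probability kernels $B^\pm$. In particular, $\wh{[R]}$ and $\wt{[R]}$ are obtained from $\wh R$ and $\wt R$ by the same operation: the past and the future are prolonged independently, using $B^-$ and $B^+$.

\begin{lm}\label{glue}
Let $G,G'$ be gates, $R$ a $G$-system and $Q\in\DD$.
\begin{itemize}
\item[(a)] $[R]$ is memoryless at $G$. If $Q$ is memoryless at $G$, then $Q=[Q^G]$.
\item[(b)] If $Q$ is memoryless at $G'$, so is $Q^G$.
\item[(c)] If $R$ is memoryless, or memoryless at $G'$, so is $[R]$.
\end{itemize}
\end{lm}

\begin{proof}
The first claim follows from \eqref{palm}, restricted to $e_-p\in G$. If $Q$ is memoryless at $G$ then, given the past up to the $k$-th visit and its position $x$, the next piece has law $(Q^G)_x$. The first piece has law $Q^G$ restricted to $\{e_-\notin G\}$. This proves (a). For (b), the past and the future within a piece are functions of the whole past and the whole future respectively. Claim (c) follows from \eqref{palm}, together with (a) for the visits to $G'\cap G$.
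\end{proof}

\subsection{Where acyclicity replaces time}

\begin{lm}\label{oneway}
There is a countable family $\LL$ of walls with $\sum_{W\in\LL}\lambda_{W^-}(\Omega)<\infty$ such that, for every $Q\in\DD$, $Q$-a.e.\ curve visits $\bigcup\LL$ at a dense set of times.
\end{lm}

\begin{proof}
The constant $1$ lies in the closure in $L^1(m)$ of the convex cone
$$\{\xi\cdot\nabla\theta-w\;:\;\theta\in C^1(\R^d),\ w\ge0\}.$$
Otherwise the Hahn--Banach theorem gives a bounded $a\ge0$ with $\int a\,dm>0$ and $\nabla\cdot(av)=0$, contradicting acyclicity. So there are $\theta_n$ with $\int(1-\xi\cdot\nabla\theta_n)_+\,dm\le4^{-n}$.

Consider the level sets of $\theta_n$ at the levels $c+2^{-n}\mathbb Z$. By Lemma \ref{walls} they are walls for almost every $c$. The sum of their $\lambda_{W^-}(\Omega)$, averaged over $c\in[0,2^{-n}]$, equals $2^n\int(\xi\cdot\nabla\theta_n)_-\,dm\le2^{-n}$. Choose $c_n$ for which they are walls and this sum is at most $2^{-n}$, and let $\LL$ collect these walls for all $n$.

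For $Q$-a.e.\ curve, $\int_0^L(1-(\theta_n\circ\omega)')_+\,dt\to0$. Given $s<t$, we get $\theta_n(\omega(t))-\theta_n(\omega(s))>2^{-n}$ for large $n$, so a wall is visited in $(s,t)$.
\end{proof}

We fix $\LL$ and the gate
$$S=\bigcup_{W\in\LL}W^-.$$
A curve of $Q^S$ crosses the walls of $\LL$ only upwards, and hence \emph{visits each of them at most once}.

Let $\KK$ be the set of $Q\in\DD$ that are memoryless at $S$. By Lemma \ref{glue}, $Q\mapsto Q^S$ is a bijection from $\KK$ onto $\{Q^S:Q\in\DD\}$, which is compact by Lemmas \ref{compact} and \ref{cut}. We give $\KK$ the corresponding compact topology: $Q_n\to Q$ means $Q_n^S\deb Q^S$.

\smallskip
\noindent{\bf Construction (patchwork).} Let $\VV$ be a finite family of walls, with union $V$. Its \emph{cells} are the subsets of $\Omega\setminus V$ on which each function $\theta-c$ has a prescribed sign. For $Q\in\KK$ and a cell $A$, let $R_A(Q)$ be the part of $Q^{S\cup V}$ carried by the pieces whose interior lies in $A$. Its intensity is $1_Am$.

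By the definition of a wall, the cell of a piece is determined by its starting point, and also by its final point. Hence the endpoint marginals of $R_A(Q)$ do not depend on $Q$. If we choose $Q_A\in\KK$ for each cell, $\sum_AR_A(Q_A)$ is therefore an $(S\cup V)$-system. We call
$$P=\Big[\sum_AR_A(Q_A)\Big]\in\KK$$
the \emph{patchwork} of the plans $Q_A$ along $\VV$. By Lemma \ref{glue}, \emph{$P$ is memoryless at $V$, and at every gate at which all the $Q_A$ are memoryless}.
\smallskip

The map $R_A$ is continuous on $\KK$. Indeed, $Q^{S\cup V}$ is a function of $Q^S$ and is continuous on the compact set $\DD$, so it is continuous on $\KK$. Moreover, the cell of a piece is that of its midpoint, which lies outside $V$.

We need test functions adapted to concatenation. A \emph{weight} is a continuous map $U$ from $\Gamma$ to the real square matrices of some size $q$ such that, in operator norm,
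$$\|U(\omega)\|\le e^{-L(\omega)}\qquad\text{and}\qquad U(\omega_1*\omega_2)=U(\omega_1)U(\omega_2).$$
Direct sums and tensor products of weights are weights. For an example, let $M(x)$ have superdiagonal $(1,\dots,1,\varphi(x))$ and no other entries, with $\varphi$ continuous and $|\varphi|\le1$. Solve $Y'=Y(M(\omega(t))-2I)$, $Y(0)=I$, and set $U(\omega)=Y(L)$. Among the entries of these weights are $e^{-2L}$ and $e^{-2L}\int_0^L\frac{t^k}{k!}\varphi(\omega(t))\,dt$ for all $k$, and these separate the points of $\Gamma$. By the Stone--Weierstrass theorem we can fix a sequence $(f_i)_{i\ge1}$ of entries of weights with dense span in $C_0(\Gamma)$. On $\KK$ we set
\begin{gather*}
\dist(Q,P)=\sum_i2^{-i}\Big|\int f_i\,d(Q^S-P^S)\Big|,\\
D(Q)=\sum_{i,j}2^{-i-j}\Big|\int f_i\otimes f_j\,d\big(\wh{Q^S}-\wt{Q^S}\big)\Big|.
\end{gather*}
The distance $\dist$ induces the topology of $\KK$, and $D$ measures memory. By Lemma \ref{glue}, if $D(Q)=0$ then $Q=[Q^S]$ is memoryless.

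The \emph{itinerary} of a curve is the sequence of the cells of its successive pieces. It is \emph{simple} if no cell occurs twice.

\begin{lm}\label{key}
\emph{(a)} The patchwork along a single wall of $\LL$ is separately continuous in its two arguments.

\emph{(b)} Let $P$ be the patchwork of plans $Q_A\in\KK$ along any finite family $\VV$. Let $\eta$ be the integral of $1+L$, with respect to $P^S$, over the curves whose itinerary is not simple. Suppose that $Q_{A,n}\to Q_A$ and $D(Q_{A,n})\to0$ for each cell $A$. Then there are patchworks $P_k$ along $\VV$, using in each cell $A$ one of the plans $Q_{A,n}$, such that
$$\limsup_k\dist(P_k,P)\le2\eta,\qquad\limsup_kD(P_k)\le2\eta.$$
\end{lm}

\begin{proof}
Put $G=V\setminus S$, $\lambda=\lambda_{S\cup V}$ and $R_A=R_A(Q_A)$. Fix a weight $U$ and a matrix $Z$. We define operators from $L^2(\nu+\lambda;\R^q)$ to $L^2(\mu+\lambda;\R^q)$ by
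\begin{align*}
\langle\phi,T_A\psi\rangle&=\int\phi(e_-p)\cdot U(p)\psi(e_+p)\,dR_A,\\
\langle\phi,\wh T_A\psi\rangle&=\int\phi(e_-p^-)\cdot U(p^-)ZU(p^+)\psi(e_+p^+)\,d\wh R_A,
\end{align*}
and we define $\wt T_A$ like $\wh T_A$, with $\wt R_A$ in place of $\wh R_A$. The Cauchy--Schwarz inequality gives $\|T_A\|\le1$. It also gives $\|\wh T_A\|,\|\wt T_A\|\le\|Z\|$, because $\|U\|\le e^{-L}$ and $\wh R_A,\wt R_A$ have the same two marginals. Since continuous functions are dense, weak convergence of the measures implies convergence of these operators in the weak operator topology.

Let $J$ be multiplication by $1_G$, acting from $L^2(\mu+\lambda)$ to $L^2(\nu+\lambda)$. For an itinerary $I=(A_1,\dots,A_r)$, let $P^I$ be the corresponding part of $P^S$. The plan $P^S$ is generated by the chain started from $\mu+\lambda_S$ and continued at the points of $G$. Hence, for $y,z\in\R^q$,
\begin{equation}\label{product}
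\int y\cdot Uz\,dP^I=\big\langle1_{G^c}y,\;T_{A_1}JT_{A_2}J\cdots JT_{A_r}1_{G^c}z\big\rangle.
\end{equation}
If $I$ is simple, each operator $T_A$ occurs at most once, so the right-hand side is separately continuous in the $Q_A$. For a single wall of $\LL$ all itineraries are simple, and (a) follows.

For (b), let $\wh P^{I,j}$ and $\wt P^{I,j}$ be the parts of $\wh{P^S}$ and $\wt{P^S}$ where the past has itinerary $(A_1,\dots,A_j)$ and the future has itinerary $(A_j,\dots,A_r)$. By \eqref{palm}, the integrals of $y\cdot U(\omega^-)ZU(\omega^+)z$ against these measures are given by the right-hand side of \eqref{product}, with $T_{A_j}$ replaced by $\wh T_{A_j}$ and $\wt T_{A_j}$ respectively. Every function $f_i\otimes f_{i'}$ has this form.

We claim that
\begin{equation}\label{tildehat}
\wt{R_A(Q_{A,n})}\deb\wh R_A.
\end{equation}
Our assumptions and the equality of the masses give $\wt{Q_{A,n}^S}\deb\wh{Q_A^S}$. To obtain the measures in \eqref{tildehat}, one restricts to $x\in A$, stops the future at its first visit to $V$, and starts the past at its last one. The stopping time $\inf\{t:\omega^+(t)\in V\}\wedge L(\omega^+)$ is lower semicontinuous. It is continuous at every curve for which it is a crossing of a wall or equals $L(\omega^+)$, and the same argument applies to the past. Since also $m(V)=0$, all three operations are continuous $\wh{Q_A^S}$-almost everywhere. This proves \eqref{tildehat}.

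Now form the patchwork of the $Q_{A,n_A}$, and let the indices $n_A$ tend to infinity \emph{one after the other}. In a product associated with a simple itinerary, each limit affects at most one factor. By \eqref{tildehat}, a factor $\wt T$ converges to the corresponding $\wh T$. Only countably many test functions are involved, so these iterated limits are also attained along a sequence of patchworks $P_k$. For all simple $I$ and all $j$ we thus have, in duality with $C_0$,
$$P_k^I\to P^I,\qquad\wt P_k^{I,j}\to\wh P^{I,j}.$$
We may assume that $P_k\to P_*$ in $\KK$ and that $\wt{P_k^S}\to\rho$ in duality with $C_0$. Let $P^\circ$ be the sum of the $P^I$ over the simple itineraries. Both $P_*^S$ and $P^S$ dominate $P^\circ$, with an excess of mass at most $\eta$. Both $\rho$ and $\wh{P_*^S}$ dominate $\wh{P^\circ}$, also with an excess of mass at most $\eta$. The two estimates follow.
\end{proof}

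\subsection{Where random walls and Baire's theorem enter}

Regluing along a fine grid erases the memory on the grid, but it gives no obvious control between the walls. We choose the walls at random, so that a typical point cannot be distinguished from a point on one more wall.

\begin{lm}\label{random}
For every $Q\in\KK$ and $\ve>0$ there is a finite union $V$ of walls such that $D([Q^{S\cup V}])<\ve$.
\end{lm}

\begin{proof}
Let $|\cdot|$ be the Euclidean norm on matrices. Taking direct sums, it is enough to fix one weight $U$ and to make
\begin{equation}\label{goal}
\Big|\int f(\omega^-)U(\omega^+)\,d\big(\wh{P^S}-\wt{P^S}\big)\Big|
\end{equation}
small, uniformly in $|f|\le1$, for some $P$ of the required form.

Suppose that $\Omega\subset[-\ell,\ell]^d$. Let $H_1,\dots,H_N$ be independent hyperplanes $\{x_i=c\}$, with $(i,c)$ uniform in $\{1,\dots,d\}\times[-\ell,\ell]$. By Lemma \ref{walls} they are almost surely walls, and $\E\lambda_{H_1}(\Omega)<\infty$. Set
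$$V=\bigcup_{j\le N}H_j,\quad V'=\bigcup_{j<N}H_j,\quad G=V\setminus S,\quad R=Q^{S\cup V},\quad P=[Q^{S\cup V'}].$$
All the objects below are measurable in the hyperplanes, since the disintegrations of a Borel family of measures can be chosen jointly Borel.

\emph{Step 1: a typical wall carries little variance.} For $x\in G$, run the chain with kernel $R_x$ from $x$ until a piece ends outside $G$, and let $h(x)$ be the mean of $U$ on the resulting curve. Put $h=I$ outside $G$, so that $\|h\|\le1$ everywhere. For a piece starting in $G$, let
$$\Delta(p)=U(p)h(e_+p)-h(e_-p).$$
Then $\int\Delta\,dR_x=0$ for $\lambda_G$-a.e.\ $x$. Therefore
$$\int_{\{e_-\in G\}}|\Delta|^2\,dR\le\int|h(e_+p)|^2\,dR-\int|h|^2\,d\lambda_G=q\,(\nu+\lambda_S)(\Omega)=:C.$$
Let $\zeta_j$ be the integral of $|\Delta|$, with respect to $R$, over the pieces starting at a point of $G$ that lies on $H_j$ and on no other hyperplane. By Cauchy--Schwarz, $\sum_j\zeta_j\le(C\sum_j\lambda_{H_j}(\Omega))^{1/2}$. The $\zeta_j$ all have the same law, so
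\begin{equation}\label{zeta}
\E\zeta_N\le C'N^{-1/2},
\end{equation}
with $C'$ independent of $N$.

\emph{Step 2: $P$ has little memory at $H_N$.} Cut a curve of $P^S$ at its visits to $V$, obtaining $p_0*\dots*p_k$. These pieces have total law $P^{S\cup V}=R$. If $i\ge1$ and $p_i$ starts at $x\in V'$, its conditional law given $p_0,\dots,p_{i-1}$ is $R_x$, because $P$ was glued at $V'$. Since $h(e_+p_k)=I$, we have for $j\ge1$
$$U(p_j*\dots*p_k)-h(e_-p_j)=\sum_{i=j}^kU(p_j)\cdots U(p_{i-1})\Delta(p_i).$$
Let $p_j$ be the piece following the $s$-th visit to $H_N$, when there is one. Multiply the identity by a bounded function $g$ of the past at this visit, and integrate. The terms with $e_-p_i\in V'$ have conditional mean zero, and the others contribute at most $\|g\|_\infty\zeta_N$. We use this for $s\le r$, and the trivial bound for $s>r$. Summing over the visits $t$ to $H_N$, we obtain
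\begin{equation}\label{onewall}
\Big|\int\sum_tg(\omega^{\le t})\big(U(\omega^{\ge t})-h(\omega(t))\big)dP^S\Big|\le\|g\|_\infty\big(r\zeta_N+2\sqrt q\,u_r(H_N)\big).
\end{equation}

\emph{Step 3: averaging over $H_N$.} The plan $P$ does not depend on $H_N$. Put
$$w=\frac1{2\ell d}\sum_i|\xi_i|\ge\frac1{2\ell d},\qquad g(\omega^-)=\frac1{w(x)}\Big(f(\omega^-)-\int f\,d(P^S)_x^-\Big),$$
where $x=e_+\omega^-$. Average the integral in \eqref{onewall} over $H_N$, using the area formula. The term containing $U$ becomes $\int wg\,U(\omega^+)\,d\wh{P^S}$, which is the integral in \eqref{goal}. The function $h$ depends on $H_N$, but a coordinate hyperplane through $x$ is determined by $x$ and $i$. So the term containing $h$ becomes the integral of $g$ times a function of $x$, which is zero. Thus \eqref{goal} is at most
$$4\ell d\;\E\big[r\zeta_N+2\sqrt q\,u_r(H_N)\;\big|\;H_1,\dots,H_{N-1}\big].$$
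By Lemma \ref{cut} and the bound $u_r(H)\le\lambda_H(\Omega)$, we have $\E u_r(H_1)\to0$. We choose $r$ large, then $N$ large using \eqref{zeta}, and finally a suitable realization of $H_1,\dots,H_{N-1}$.
\end{proof}

We shall use the following classical fact twice. If $\Psi:\KK\times\KK\to\R$ is separately continuous, then $Q\mapsto\Psi(Q,Q)$ is a pointwise limit of continuous functions: take $\sum_i\chi_i(Q)\Psi(Q_i,Q)$, where $(\chi_i)$ is a partition of unity of small mesh and $\chi_i(Q_i)>0$. By Baire's theorem, its restriction to a closed set $\CC$ is continuous on a dense $G_\delta$ subset of $\CC$.

This applies to $D$. Indeed, $\int f_i\otimes f_j\,d\wt{Q^S}$ is the scalar product in $L^2(m)$ of the functions $x\mapsto\int f_i\,d(Q^S)_x^-$ and $x\mapsto\int f_j\,d(Q^S)_x^+$, each of which depends on $Q$ in a weakly continuous way.

Let $\MM\subset\KK$ be the set of plans that are memoryless at every wall of $\LL$. It is preserved by all patchworks. We say that a nonempty closed set $\CC\subset\KK$ is \emph{$\LL$-stable} if it is preserved by the patchwork along each single wall of $\LL$.

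\begin{lm}\label{first}
Every $\LL$-stable set meets $\MM$.
\end{lm}

\begin{proof}
By compactness and Zorn's lemma, it is enough to consider a minimal $\LL$-stable set $\CC$. Fix $W\in\LL$, and let $\CC_W$ be the set of plans in $\CC$ that are memoryless at $W$. It contains $[Q^{S\cup W}]$ for each $Q\in\CC$, and it is preserved by the patchwork along each wall of $\LL$. By Lemma \ref{key}(a), applied to one argument after the other, its closure is $\LL$-stable. So $\CC_W$ is dense in $\CC$.

The function $Q\mapsto\dist(Q,[Q^{S\cup W}])$ is the diagonal of a separately continuous function, and its zero set in $\CC$ is $\CC_W$. By density it vanishes at its points of continuity in $\CC$. Hence each $\CC_W$ contains a dense $G_\delta$ subset of $\CC$, and these countably many sets intersect.
\end{proof}

The walls of $\LL$ are $m$-negligible, so this does not yet say anything about $D$. It does allow us to use all the other walls, because a plan in $\MM$ can be subdivided along $\LL$ without being changed.

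\begin{teo}\label{main}
Let $v$ be a finite vector measure on $\Omega$, and let $\mu,\nu$ be positive measures with $\nabla\cdot v=\mu-\nu$. There is a memoryless traffic plan $Q$ connecting $\mu$ to $\nu$ such that $v_Q=av$ and $i_Q=a|v|$ for some $0\le a\le1$. In particular
$$\|v\|=\|v-v_Q\|+i_Q(\Omega).$$
If $v$ is acyclic, then $v_Q=v$ and $i_Q=|v|$.
\end{teo}

\begin{proof}
By weak$^*$ compactness in $L^\infty(|v|)$, there is a cycle of maximal mass, and subtracting it leaves an acyclic flow. The common part of $\mu$ and $\nu$ can be carried by constant curves, which do not affect $\wh Q$. So we may assume that $v\ne0$ is acyclic and $\mu\perp\nu$. We have to find a zero of $D$ in $\KK$.

Call $\CC\subset\KK$ \emph{stable} if it is $\LL$-stable and contains all patchworks, along arbitrary finite families of walls, of elements of $\CC\cap\MM$. The set $\KK$ is stable, and so is the intersection of a chain of stable sets. Let $\CC$ be a minimal stable set, and let
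$$\CC'=\big\{\lim_nQ_n\;:\;Q_n\in\CC\cap\MM,\ D(Q_n)\to0\big\}.$$
This is a closed subset of $\CC$. It is nonempty: Lemma \ref{first} gives $Q\in\CC\cap\MM$, and the plans that Lemma \ref{random} builds from $Q$ stay in $\CC\cap\MM$. We claim that $\CC'$ is stable.

Let $P$ be a patchwork of elements $Q_A\in\CC'$. Apply Lemma \ref{key}(b) with approximations $Q_{A,n}\in\CC\cap\MM$. The resulting plans $P_k$ belong to $\CC\cap\MM$. Therefore $P\in\CC'$ as soon as $P$ can be written as such a patchwork with $\eta$ arbitrarily small. Along a single wall of $\LL$ we have $\eta=0$, so $\CC'$ is $\LL$-stable.

Suppose next that $P$ is a patchwork of plans $Q_A\in\CC'\cap\MM$ along any $\VV$. Let $\LL_n$ be finite families increasing to $\LL$. Since $P\in\MM$, Lemma \ref{glue}(a) shows that $P$ is also the patchwork along $\VV\cup\LL_n$ that uses $Q_A$ in all the subcells of $A$. Let $\eta_n$ be the corresponding value of $\eta$.

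Almost every curve of $P^S$ has finitely many visits to $V$. By Lemma \ref{oneway}, for large $n$ any two of them are separated by a visit to a wall of $\LL_n$. The itinerary is then simple. Indeed, suppose that two pieces lie in the same cell. No wall of $\LL_n$ is crossed between them, since it could not be crossed back. So exactly one visit to $V$ separates them, and this visit changes the cell, a contradiction. By dominated convergence $\eta_n\to0$, and $P\in\CC'$.

This proves the claim, and minimality gives $\CC'=\CC$. Every point of $\CC$ is thus the limit of a sequence in $\CC$ along which $D\to0$. At a point of continuity of $D|_\CC$ we have $D=0$.
\end{proof}

\begin{rem}
The independence of past and future holds at $i_Q$-almost every point, with the consequences listed in Proposition \ref{meaning}. We do not claim it at all stopping times. At an isolated crossroads, for instance, the choice of a particle may depend on the road it arrives by.
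\end{rem}

\section{Application to optimal flows and steady vector fields}

We begin with the version without memory of \cite[Theorem 2.1]{Sa}. A functional $F$ on positive measures is \emph{increasing} if $\alpha\le\beta$ implies $F(\alpha)\le F(\beta)$. It is \emph{strictly increasing} if, in addition, $\alpha\le\beta$ and $F(\alpha)=F(\beta)<\infty$ imply $\alpha=\beta$.

\begin{teo}\label{opt}
Let $F$ be increasing, and let $v$ minimize $F(|v|)$ under the constraint $\nabla\cdot v=\mu-\nu$, with finite cost. Then $F(i_Q)$ has a memoryless minimizer $Q$ among all traffic plans connecting $\mu$ to $\nu$, and $v_Q$ is an optimal flow. If $F$ is strictly increasing, one can take $v_Q=v$.
\end{teo}

\begin{proof}
Take $Q$ from Theorem \ref{main}. For every plan $P$ connecting $\mu$ to $\nu$,
$$F(|v_Q|)=F(i_Q)\le F(|v|)\le F(|v_P|)\le F(i_P).$$
The choice $P=Q$ gives $F(a|v|)=F(|v|)$. So $v_Q$ is optimal, and $a=1$ if $F$ is strictly increasing.
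\end{proof}

In the congestion models of \cite{CJS,BCS}, the minimizers of $F(i_Q)$ are Wardrop equilibria. Under the assumptions of those papers, when only $\mu$ and $\nu$ are prescribed, an equilibrium can therefore be implemented by a routing rule. No regularity of the optimal flow is needed.

We now turn to flows that consist entirely of cycles. We say that $v$ has \emph{no small cycles} if, for some $\delta>0$, its restriction to every Borel set of diameter at most $\delta$ is acyclic.

\begin{teo}\label{semi}
Let $\varrho$ be a probability measure on $\Omega$, and let $b\in L^1(\varrho;\R^d)$ satisfy $\nabla\cdot(b\varrho)=0$. For every $\ve>0$ there are a function $0\le a\le1$ with $\int(1-a)\,d\varrho<\ve$ and a stationary Markov process $(X_t)_{t\in\R}$, with one-time law $a\varrho$, whose paths solve $X'=b(X)$. Its transition operators form a strongly continuous Markov semigroup on $L^1(a\varrho)$, which preserves $a\varrho$ and whose generator extends the operator $b\cdot\nabla$ on $C^1$.

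If $b\varrho$ has no small cycles, one can take $a=1$.
\end{teo}

\begin{proof}
Write $v=b\varrho=\xi|v|$, and divide $\R^d$ into cubes $A$ of small side. For almost every position of the grid, $|v|$ does not charge the faces and each $\nabla\cdot(1_Av)$ is a measure, by slicing \cite[4.2.1]{Fe}. Let $\mu_A-\nu_A$ be its Jordan decomposition. Apply Theorem \ref{main} to each $1_Av$, and let $R$ be the sum of the resulting plans. They have mutually singular intensities, so $R$ is memoryless. It is concentrated on nonconstant integral curves of $\xi$, and $i_R=a|v|$. We put $a=1$ on $\{b=0\}$.

Each $(1-a)1_Av$ is a cycle. If $v$ has no small cycles and the grid is fine enough, then $a=1$. In general, a cycle has zero integral, as one sees by testing with linear functions. So, for any constant vectors $\xi_A$,
$$\int(1-a)\,d|v|=\sum_A\int_A(1-a)\,\xi\cdot(\xi-\xi_A)\,d|v|\le\sum_A\int_A|\xi-\xi_A|\,d|v|.$$
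By the density of continuous functions in $L^1(|v|)$, the right-hand side can be made small by taking a fine grid. Since $\varrho\ll|v|$ on $\{b\ne0\}$, we can ensure that $\int(1-a)\,d\varrho<\ve$.

Since $\nabla\cdot v=0$, the two endpoint marginals $\sum\mu_A$ and $\sum\nu_A$ of $R$ coincide. Hence there is a stationary Markov chain $(p_k)_{k\in\mathbb Z}$ in which $p_0$ has law $R$ and $p_{k+1}$ is drawn from $R_{e_+p_k}$. Run each piece at speed $|b|$. This takes a time
$$\mathsf T(p)=\int_0^L\frac{ds}{|b(p(s))|}>0,\qquad\text{with}\quad\int\mathsf T\,dR=\int_{\{b\ne0\}}a\,d\varrho<\infty.$$
By Poincar\'e recurrence, the sum of these times diverges in both directions. Place the origin of time on $p_0$ according to Lebesgue measure on $[0,\mathsf T(p_0))$. This suspension is a stationary process solving $X'=b(X)$, with one-time law $1_{\{b\neq0\}}a\varrho$.

The parts of $p_0$ before and after the origin have joint law $|b(x)|^{-1}\wh R$, so they are independent given $X_0=x$. Given these two parts, the earlier and the later pieces are independent, and their laws depend only on $e_-p_0$ and $e_+p_0$ respectively. Thus the whole past and the whole future are independent given $X_0$. We add constant paths with law $1_{\{b=0\}}\varrho$, which preserves this property.

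By stationarity, the Markov property holds at every time. Hence the formula $(\Pi_t\varphi)(X_0)=\E[\varphi(X_t)\,|\,X_0]$ defines a semigroup of Markov operators preserving $a\varrho$. It is strongly continuous because the paths are continuous. Finally, for $\varphi\in C^1$ the chain rule gives $\Pi_t\varphi-\varphi=\int_0^t\Pi_s(b\cdot\nabla\varphi)\,ds$.
\end{proof}

\begin{rem}
There are no small cycles if each point has a neighbourhood in which $b\cdot\nabla\theta>0$ a.e.\ on $\{b\ne0\}$, for some $\theta\in C^1$. By embedding in Euclidean space, it follows that every continuous, nowhere vanishing, divergence-free field on a closed Riemannian manifold generates a volume-preserving Markov semigroup. So does every integrable divergence-free field on a torus with one component positive a.e. We do not know whether $a=1$ is possible for every divergence-free field. When there are cycles at all scales, a curve may return to arbitrarily small cells, and the products in \eqref{product} are no longer separately continuous.
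\end{rem}

\end{document}
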